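\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate,1]{label={\upshape(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\En}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cost}{\mathbf K}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\xrightarrow{\ w\ }}

\title{\large\bfseries NON-STICKINESS AND UNIFORM LIMIT THEOREMS\\ FOR DIFFUSION MEANS ON TREE SPACE}
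\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\'echet means of phylogenetic trees are sticky: for an open set of distributions they are unresolved trees, and their central limit theorem degenerates. We show that diffusion means do not have this property. We work in tree space and, more generally, in CAT(0) orthant spaces of pure dimension $m$ with no boundary and with connected links in codimension at least two. For each $t>0$, an open dense set of distributions with finite second moment has a unique, fully resolved diffusion $t$-mean with a Gaussian limit law of rank $m$. For every absolutely continuous distribution that charges all maximal orthants, the empirical diffusion $t$-means are almost surely eventually resolved. We then prove a first order Varadhan formula at singular points. For an open dense set of piecewise Lipschitz densities supported in a given box, we obtain a central limit theorem that is uniform over a time interval containing zero. The edges missing from the Fr\'echet mean reappear with lengths of order $t$ and Gaussian fluctuations of order $t/\sqrt n$.
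\end{abstract}

\section{Introduction}

A Fr\'echet mean of a distribution $\mu$ on a metric space $(\M,d)$ is a minimizer of
\[
F^0_\mu(x)=\int_\M d^2(x,y)\dd\mu(y).
\]
A leading application is the averaging of phylogenetic trees in the space of \citet{bhv}. This space is glued from Euclidean orthants, one for each binary tree topology, and the coordinates are the interior edge lengths. It is CAT(0), so the Fr\'echet mean is unique and depends continuously on $\mu$ \citep{sturm03}.

The statistical difficulty on such spaces is \emph{stickiness} \citep{hotz,blo,hmmn,bl}. For an open set of distributions the mean lies on a lower dimensional face, which means that the mean tree is unresolved. The empirical mean then lies exactly on that face for all large sample sizes. Its limit law has no component transverse to the face, and it does not say which resolution the data favor.

On a Riemannian manifold with heat kernel $K$, the theorem of \citet{varadhan} states that
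\[
-2t\log K(t,x,y)\longrightarrow d^2(x,y)\qquad\text{as }t\to0^+.
\]
Minimizers of the expectation of the left side are the \emph{diffusion means} of \citet{ehhs}. On compact manifolds, and under uniqueness and Hessian hypotheses, \citet{cao} showed that the fluctuations of the diffusion means and of the Fr\'echet mean form one Gaussian process indexed by small $t\ge0$.

Varadhan's formula also holds on tree space. Since stickiness is stable under perturbations of $\mu$, one might expect diffusion means to stick when $t$ is small. We prove that they do not stick at any positive time, and we identify the uniform limit theorem that connects them with a sticky Fr\'echet mean.

\subsection{Overview of the Main Results}

Let $\M$ be tree space of dimension $m$, or any orthant space satisfying Definition~\ref{def:space}. A point is \emph{resolved} if it has $m$ positive coordinates. Write $x^t_\star$ and $x^t_n$ for population and empirical diffusion $t$-means.
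\begin{itemize}
\item \emph{Resolution of empirical means} (Theorem~\ref{thm:sample}). Fix $t>0$. If $\mu$ is absolutely continuous and charges every maximal orthant, then
\[
\mathbb P[\text{some }x^t_n\text{ is unresolved}]\le Ce^{-cn}.
\]
No genericity is assumed here.

\item \emph{Absence of stickiness} (Theorem~\ref{thm:generic}). Fix $t>0$. For $\mu$ in an open dense subset of the quadratic Wasserstein space, $x^t_\star$ is unique and resolved, and $\sqrt n(x^t_n-x^t_\star)$ has a Gaussian limit of rank $m$.

\item \emph{Varadhan's theorem at a singular point} (Theorem~\ref{thm:varadhan}). If $(p,tw)$ is obtained from a tree $p$ by inserting new edges with lengths $tw$, then
\[
\frac{K(t,(p,tw),y)}{K(t,p,y)}\longrightarrow\Phi(w,y^\perp)\qquad\text{as }t\to0^+.
\]
Here $y^\perp$ consists of the edges of $y$ that can be inserted in $p$, and $\Phi$ is the analogue of $e^{w\cdot v}$ on the normal cone at $p$.

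\item \emph{Uniform central limit theorem (CLT)} (Theorem~\ref{thm:uclt}). Write a diffusion mean as $(p,tw)$, where $p$ collects the edges present in the Fr\'echet mean, and put $\theta=(p,w)\in\R^m$. For an open dense set of piecewise Lipschitz densities supported in a given box, there is $t_0>0$ such that
\[
\{\sqrt n(\theta^t_n-\theta^t_\star)\}_{t\in[0,t_0]}\wto\text{a Gaussian process of rank $m$ at every time.}
\]
The Fr\'echet mean may lie in a stratum of any codimension.
\end{itemize}

The first two results come from a spectral fact. In the directions normal to a stratum, the leading term of $\log K$ is a harmonic function of degree at most one, and such a function changes sign unless it vanishes. The last two come from an exact formula for the Brownian bridge: the times at which its edges vanish and appear form an exponential family in the squared edge lengths of its endpoints.

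\subsection{Related Works}

Sticky CLTs were proved for open books by \citet{hotz}, for planar cones by \citet{hmmn}, and for tree and orthant spaces by \citet{blo} and \citet{bl}. A theory for stratified spaces with curvature bounded above is given by \citet{mmt}. These works concern the Fr\'echet mean. \citet{lth} compare several notions of stickiness and propose studying them for diffusion means.

Brownian motion on Euclidean and cubical complexes was constructed by \citet{bk} and \citet{nye}. Its starting point is used as a location parameter for tree data by \citet{wn}, who develop Bayesian methods for it. The model is therefore not new. We are not aware of earlier theorems on resolution, or of earlier CLTs, for diffusion means on general tree spaces.

From \citet{cao} we take the formulation of a CLT uniform in time, and the device of obtaining H\"older continuity in time by interpolating between a rate at $t=0$ and a derivative bound that blows up. Uniqueness of the diffusion means and uniform convergence of the Hessians are hypotheses in that paper. Here we derive their counterparts from conditions on $\mu$ at $t=0$, and we show that those conditions are generic.

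\medskip
\noindent\textbf{Other Ingredients.} Our formula for the distance restates the description of geodesics by \citet{op} and \citet{mop} as a convex program. The expansion of the heat kernel on a cone is that of \citet{cheeger}. Writing a logarithmic Hessian as an expectation plus a covariance is the identity of \citet{louis}. It was used for heat kernels at the cut locus by \citet{ns}.

\section{Setup}

Let $\Omega$ be a simplicial complex on a finite set $E$, whose elements we call axes. Two axes are \emph{compatible} if they belong to a common face. Put
\[
\M=\{x\in[0,\infty)^E:\supp x\in\Omega\},\qquad \M_R=\M\cap[0,R]^E .
\]
We give $\M$ the length metric $d$ induced by the Euclidean norm $|\cdot|$.

\begin{definition}\label{def:space}
The orthant space $\M$ is admissible of dimension $m$ if
\begin{enumerate}
\item every set of pairwise compatible axes is a face;
\item all facets (maximal faces) have $m$ elements, and every face with $m-1$ elements lies in at least two facets;
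\item every face with at most $m-2$ elements, including the empty face, has a connected link.
\end{enumerate}
\end{definition}

We assume admissibility throughout. Condition (i) says that $\M$ is CAT(0) \citep{bh}. For the space of unrooted trees with $m+3$ leaves, the axes are the splits of the leaf set, and (iii) holds because the resolutions of a tree are connected by nearest neighbor interchanges. Spiders and open books are also admissible.

For a face $G$, let $S_G=(0,\infty)^G$ be its stratum. Let $E_G$ be the set of axes outside $G$ that are compatible with all of $G$, and let $\N_G$ be the orthant space of the link of $G$. It is admissible of dimension $l=m-|G|$, or a point if $G$ is a facet. The set where all coordinates in $G$ are positive is the product $S_G\times\N_G$. We write its points as $(p,u)$ and identify $(p,0)$ with $p$. For any $y\in\M$, let $y^\perp\in\N_G$ be the restriction of $y$ to $E_G$. This defines a $1$-Lipschitz map. On the cone $\N_G$ put
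\[
\ip wv=\tfrac12\big(|w|^2+|v|^2-d^2(w,v)\big),
\]
which is positively homogeneous in each argument.

Let $\dd y$ be Lebesgue measure on the maximal orthants. Brownian motion is the diffusion of the Dirichlet form $\frac12\int|\nabla f|^2\dd y$, closed from compactly supported Lipschitz functions. Its transition density $K(t,x,y)$ is continuous, positive and symmetric; see Appendix~\ref{app:heat}. Set $\cost^t=-2t\log K(t,\cdot,\cdot)$ for $t>0$ and $\cost^0=d^2$.

\begin{definition}
Let $\Xi$ have distribution $\mu$ with finite second moment. A diffusion $t$-mean $x^t_\star$ is a minimizer of $F^t_\mu(x)=\E[\cost^t(x,\Xi)]$. An empirical diffusion $t$-mean $x^t_n$ is a minimizer of $F^t_{\mu_n}$, where $\mu_n$ is the empirical measure of an i.i.d.\ sample $\xi_1,\dots,\xi_n$.
\end{definition}

Minimizers exist by Lemma~\ref{lem:bounds}. Empirical means may be selected arbitrarily, and weak convergence is understood with outer expectations \citep{vw}.

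Since $\N_G$ is a cone, its heat kernel has the form
\begin{equation}\label{eq:cone}
K_G(t,u,v)=c_G\,t^{-l/2}e^{-(|u|^2+|v|^2)/2t}\,\Phi(u/t,v),
\end{equation}
where $\Phi(w,v)=\Phi_G(w,v)$ depends only on $|w||v|$ and the two directions, and $\Phi(0,v)=1$. A series for $\Phi$ is given in \eqref{eq:series}. If $G$ is a facet we set $\Phi=1$.

\section{Diffusion Means Do Not Stick}\label{sec:fixed}

In this section $t>0$ is fixed. We begin with the shape of the heat kernel near a stratum.

\begin{proposition}\label{prop:balance}
Let $G$ be a face that is not a facet. There are $\alpha\in(0,1]$ and linearly independent continuous functions $\phi_1,\dots,\phi_J$ on $\N_G$, with $J\ge1$, which are homogeneous of degree $\alpha$ and have mean zero on the unit sphere. There are also functions $a_j$ on $S_G\times\M$ such that, as $u\to0$,
\begin{equation}\label{eq:expansion}
\log K(t,(p,u),y)=\log K(t,p,y)+\sum_j\phi_j(u)a_j(p,y)+o(|u|^\alpha),
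\end{equation}
uniformly for bounded $y$. If $\mu$ has compact support and $p\in S_G$ is a local minimizer of $F^t_\mu$, then $\E[a_j(p,\Xi)]=0$ for every $j$.
\end{proposition}

A Fr\'echet mean is held on a stratum by inequalities. For a diffusion mean, Proposition~\ref{prop:balance} replaces them by equations. Together with stationarity along $S_G$, there are more equations than unknowns. We show that the equations are sufficiently independent, which gives the next two theorems.

\begin{theorem}\label{thm:sample}
Let $\mu$ be absolutely continuous. Almost surely, if each maximal orthant contains at least $m$ of the points $\xi_1,\dots,\xi_n$, then every empirical diffusion $t$-mean is resolved.

In particular, if $\mu$ charges every maximal orthant, then the probability that some $x^t_n$ is unresolved is at most $Ce^{-cn}$ for some $C,c>0$. In that case, almost surely, all $x^t_n$ are resolved for all large $n$.
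\end{theorem}

Let $\mathcal P_2$ be the space of distributions with finite second moment, with the quadratic Wasserstein metric.

\begin{theorem}\label{thm:generic}
There is an open dense set of $\mu\in\mathcal P_2$ for which $x^t_\star$ is unique and resolved and the matrices
\[
H=\nabla^2F^t_\mu(x^t_\star),\qquad V=\Cov\big(\nabla_x\cost^t(x^t_\star,\Xi)\big)
\]
are positive definite. For these distributions, in the coordinates of the orthant of $x^t_\star$,
\[
\sqrt n(x^t_n-x^t_\star)\wto N(0,H^{-1}VH^{-1}).
\]
\end{theorem}

\begin{remark}
Call $\mu$ sticky if all distributions in a Wasserstein neighborhood of $\mu$ have an unresolved mean; compare \citet{lth}. By Theorem~\ref{thm:generic}, no distribution in $\mathcal P_2$ is sticky for the diffusion $t$-mean. This is the sense in which we say that diffusion means do not stick.
\end{remark}

\section{Varadhan's Theorem at a Singular Point}\label{sec:varadhan}

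By Lemma~\ref{lem:bounds}, $\cost^t=d^2+O(t\log(1/t))$ on bounded sets. A diffusion mean therefore converges to the Fr\'echet mean, even when the first is resolved and the second is sticky. The two functions have different shapes in a layer of width $t$ around each stratum. The next theorem describes this layer.

\begin{theorem}\label{thm:varadhan}
For every face $G$ there is $c>0$ such that, as $t\to0^+$,
\[
\frac{\cost^t((p,tw),y)-\cost^t(p,y)}{t}=-2\log\Phi(w,y^\perp)+O(t^c),
\]
uniformly for $(p,w,y)$ in compact subsets of $S_G\times\N_G\times\M$.
\end{theorem}

The same difference quotient for $d^2$ tends to $-2\ip w{y^\perp}$, by Lemma~\ref{lem:normal}. The two limits agree on a Euclidean normal cone, where $\Phi(w,v)=e^{w\cdot v}$. No condition is imposed on the geodesic from $p$ to $y$, which may cross singular strata or run inside them.

\section{Uniform Central Limit Theorem for Diffusion Means}\label{sec:uniform}

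\subsection{The Rescaled Mean at Time Zero}

Fix $R>0$. Let $\mathcal D_R$ be the set of distributions on $\M_R$ with a density that is Lipschitz on each maximal open cube. We give $\mathcal D_R$ the total variation topology. The density need not be continuous across cubes.

For $\mu\in\mathcal D_R$, let $p_\star$ be the Fr\'echet mean and $G=\supp p_\star$. Theorem~\ref{thm:varadhan} suggests the criterion
\[
\Lambda_\mu(w)=\E[\log\Phi(w,\Xi^\perp)],\qquad w\in\N_G.
\]

\begin{definition}
A distribution $\mu\in\mathcal D_R$ is regular if
\begin{enumerate}[label={\upshape(R\arabic*)}]
\item $\E\ip w{\Xi^\perp}<0$ for all $w\in\N_G\setminus\{0\}$;
\item $\Lambda_\mu$ has a unique maximizer $w_\star$, this point is resolved in $\N_G$, and $\nabla^2\Lambda_\mu(w_\star)$ is nonsingular;
\item $\mu$ charges the maximal orthant containing $(p_\star,w_\star)$.
\end{enumerate}
If $p_\star$ is resolved, {\upshape(R1)} and {\upshape(R2)} are void.
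\end{definition}

Condition (R1) is the usual condition for the Fr\'echet mean to stick to $S_G$.

\begin{proposition}\label{prop:regular}
The regular distributions form an open dense subset of $\mathcal D_R$.
\end{proposition}

Let $\mu$ be regular. For $t>0$, write $x^t_\star=(p,tw)$ and set $\theta^t_\star=(p,w)$, and define $\theta^t_n$ from $x^t_n$ in the same way. At time zero, set $\theta^0_\star=(p_\star,w_\star)$ and $\theta^0_n=(x^0_n,w_n)$, where $w_n$ maximizes $\Lambda_{\mu_n}$. We view these as vectors in $\R^m$, using the coordinates of the orthant in (R3). Theorem~\ref{thm:uclt} shows that this makes sense for small $t$ and large $n$.

\subsection{Convergence of Gradients and Hessians}

Fix a face $G$ and a closed ball $U$ of points $\theta=(p,w)$ inside an open maximal orthant of $S_G\times\N_G$. For $\theta\in U$ define
\begin{align*}
\Psi^t_\theta(y)&=-\tfrac12(\nabla_x\cost^t)\big((p,tw),y\big)\qquad(t>0),\\
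\Psi^0_\theta(y)&=\big(-\tfrac12\nabla_pd^2(p,y),\ \nabla_w\log\Phi(w,y^\perp)\big),
\end{align*}
and put $M^t(\theta)=\E[\Psi^t_\theta(\Xi)]$.

\begin{proposition}\label{prop:hessian}
There is $c>0$ such that, as $t\to0^+$,
\begin{enumerate}
\item $\Psi^t_\theta(y)=\Psi^0_\theta(y)+O(t^c)$, uniformly over $\theta\in U$ and resolved $y\in\M_R$;
\item for every $\mu\in\mathcal D_R$, the map $M^0$ is $C^1$ and $\|M^t-M^0\|_{C^1(U)}=O(t^c)$.
\end{enumerate}
\end{proposition}

The Hessian of $d^2$ jumps where the combinatorial type of the geodesic changes, so (ii) is a statement about averages. We prove it by converting derivatives in $p$ into derivatives in $y$ and integrating by parts.

\subsection{Uniform Central Limit Theorem}

\begin{theorem}\label{thm:uclt}
Let $\mu\in\mathcal D_R$ be regular. There are $t_0,c>0$ with the following properties.
\begin{enumerate}
\item For $0<t\le t_0$, the mean $x^t_\star$ is unique and lies in the open orthant of {\upshape(R3)}, and $\theta^t_\star=\theta^0_\star+O(t^c)$.
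\item Almost surely, for all large $n$, the Fr\'echet mean $x^0_n$ lies in $S_G$, while every $x^t_n$ with $0<t\le t_0$ lies in the open orthant of {\upshape(R3)}.
\item In $\ell^\infty([0,t_0];\R^m)$,
\[
\big\{\sqrt n(\theta^t_n-\theta^t_\star)\big\}_{t\in[0,t_0]}\wto\{Z^t_\mu\}_{t\in[0,t_0]},
\]
where $Z_\mu$ is a continuous centered Gaussian process. With $J^t=DM^t(\theta^t_\star)$, its covariance is
\[
\E[Z^s_\mu(Z^t_\mu)^\top]=(J^s)^{-1}\,\E\big[\Psi^s_{\theta^s_\star}(\Xi)\Psi^t_{\theta^t_\star}(\Xi)^\top\big]\,(J^t)^{-\top}.
\]
The covariance of $Z^t_\mu$ is positive definite for every $t\in[0,t_0]$.
\end{enumerate}
\end{theorem}

At $t=0$ the matrix $J^0$ is block diagonal, with blocks $-\frac12\nabla_p^2F^0_\mu(p_\star)$ and $\nabla^2\Lambda_\mu(w_\star)$. The first $|G|$ coordinates of $Z^0_\mu$ give the sticky CLT for the Fr\'echet mean; compare \citet{bl}. The other $m-|G|$ coordinates lie in the directions in which the Fr\'echet mean does not fluctuate.

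By uniformity, the time may be chosen from the data. If $0<t_n\to0$ in probability, at any rate, then $x^{t_n}_n$ is consistent for the Fr\'echet mean and is resolved with probability tending to one. Moreover, $\sqrt n(\theta^{t_n}_n-\theta^{t_n}_\star)\wto Z^0_\mu$.

\section{Examples}

\subsection{Spiders}

Let $\M$ consist of $q\ge3$ half-lines glued at $0$. The case $q=3$ is the space of trees with four leaves. For $G=\emptyset$ and $\rho=|w||v|$,
\[
\Phi(w,v)=e^{-\rho}+q\sinh(\rho)\,\mathbf 1\{w,v\text{ lie on the same leg}\},
\]
and $F^t_\mu(x)=|x|^2-2t\Lambda_\mu(x/t)$ up to a constant.

Put $m_j=\E[|\Xi|\mathbf 1\{\Xi\in\text{leg }j\}]$. Along leg $j$, the function $\Lambda_\mu$ is concave with initial slope $qm_j-\sum_im_i$. Hence $0$ is a diffusion mean exactly when $m_1=\dots=m_q$. By contrast, $0$ is the Fr\'echet mean whenever $\max_jm_j\le\frac12\sum_im_i$.

Suppose that $|\Xi|=1$ and that $m_1<1/2$ is strictly the largest of the $m_j$. Then the maximizer of $\Lambda_\mu$ lies on the first leg, and
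\[
|w_\star|=\frac12\log\frac{q-2}{q(1-2m_1)}.
\]
Thus $w_\star$ determines $m_1$ throughout a range in which the Fr\'echet mean is constant.

\subsection{The Half-Line}

The space $[0,\infty)$ has a boundary and violates Definition~\ref{def:space}(ii). Here $\log K(t,x,y)=-x^2/2t+\log\cosh(xy/t)$ up to terms free of $x$. Since $\log\cosh z\le z^2/2$, the origin is the unique diffusion mean whenever $\E[\Xi^2]<t$. The assumption that there is no boundary therefore cannot be dropped from Theorem~\ref{thm:generic}.

\subsection{Tree Space}

For five leaves, the unit sphere of tree space is the Petersen graph with edges of length $\pi/2$. Its adjacency eigenvalues are $3$, $1$ and $-2$, and the eigenvalue $1$ has multiplicity five. The vertex conditions give $3\cos(\alpha\pi/2)=1$ at the star tree, so $\alpha\approx0.78$ and $J=5$. By \eqref{eq:cone}, $a_j(0,y)=t^{-\alpha}\phi_j(y)$. The star tree can thus be a diffusion mean of a compactly supported distribution only if the five moments $\E[\phi_j(\Xi)]$ vanish.

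For any number of leaves, every stratum occurs in Theorem~\ref{thm:uclt}. To see this, let $G$ be a face that is not a facet, and let $\mathbf 1_e$ be the unit vector on an axis $e\in E_G$. Each edge $e$ of a binary tree has two nearest neighbor replacements, and among the edges of that tree they are incompatible with $e$ only. Lemma~\ref{lem:distance} then gives
\[
\sum_{e\in E_G}\ip w{\mathbf 1_e}\le\sum_e(w_e-2w_e)<0\qquad(w\ne0).
\]
By Lemma~\ref{lem:normal}, the uniform distribution on the points $(p,r\mathbf 1_e)$, $e\in E_G$, has Fr\'echet mean $p$ and satisfies (R1). The support of the mean and (R1) are stable under small weak perturbations, as shown in the proof of Proposition~\ref{prop:regular}. Smoothing and that proposition give an open set of regular densities with Fr\'echet mean in $S_G$. For a facet $G$, use densities concentrated near a point of $S_G$.

\section{Discussion}

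On admissible orthant spaces, stickiness disappears at every positive diffusion time. For regular densities, the diffusion means converge to the Fr\'echet mean along a definite direction $w_\star$, which selects a binary topology and can be estimated at the rate $n^{-1/2}$.

The price is that uniqueness is only generic. On a spider with two identical heaviest legs, for example, there can be two diffusion means. Theorem~\ref{thm:sample} as stated needs observations in all maximal orthants, although excluding a given stratum $S_G$ takes only $|G|+1$ observations in one suitable orthant adjacent to it. We do not know whether almost every sample of every size in tree space has a resolved diffusion mean. We also do not treat computation, or stratified spaces with curved strata.

\section{AI Usage Disclosure}

This paper, including its proofs, was written by an AI system. It has not been independently verified.

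\appendix

\section{Notations}

The letters $C$ and $c$ denote positive constants that may change between occurrences. They may depend on $\M$ and on compact sets fixed in advance. They do not depend on $t$, except in Appendix~\ref{app:fixed}, where $t$ is fixed. For small $t$ we write $L=\log(1/t)$, and $t^{O(1)}$ denotes a factor between $t^C$ and $t^{-C}$. The restriction of $x$ to a set $A$ of axes is $x_A$.

For one-dimensional Brownian motion started at $a>0$, the density of the first zero and the kernel killed at zero are
\[
h_s(a)=\frac{a\,e^{-a^2/2s}}{\sqrt{2\pi s^3}},\qquad
g_s(a,b)=\frac{e^{-(a-b)^2/2s}}{\sqrt{2\pi s}}\big(1-e^{-2ab/s}\big).
\]

\section{Technical Results on Orthant Spaces}

\subsection{The Distance as a Convex Program}

For $x,y\in\M$, let $I$ be the set of incompatible pairs $(e,f)\in\supp x\times\supp y$. Let $A$ and $B$ be its two projections, which are disjoint. For $s\in(0,1)^{A\cup B}$ put
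\[
\En(s)=\sum_{e\in A}\frac{x_e^2}{s_e}+\sum_{f\in B}\frac{y_f^2}{1-s_f}.
\]
Call $s$ \emph{feasible} if $s_e\le s_f$ for all $(e,f)\in I$. On the feasible set, $\En$ is strictly convex and tends to infinity at the boundary of the cube. It therefore has a unique minimizer, and we denote the minimum by $\En^*$.

\begin{lemma}\label{lem:distance}
We have $d^2(x,y)=\sum_{e\notin A\cup B}(x_e-y_e)^2+\En^*$. If $s$ is the minimizer, the geodesic $\gamma:[0,1]\to\M$ has coordinates
\[
\gamma_e(r)=x_e(1-r/s_e)_+\quad(e\in A),\qquad \gamma_f(r)=y_f\frac{(r-s_f)_+}{1-s_f}\quad(f\in B),
\]
and its other coordinates are affine. In particular it has at most $2m+1$ straight segments.
\end{lemma}

\begin{proof}
The squared distance is the least energy $\sum_e\int_0^1\dot\gamma_e^2$ of a path from $x$ to $y$. Given a path, let $s_e$ be the first zero of $\gamma_e$ for $e\in A$, and let $s_f$ be the last zero of $\gamma_f$ for $f\in B$. Incompatible coordinates are never positive together, so $s$ is feasible. The Cauchy--Schwarz inequality in each coordinate gives the lower bound. Conversely, the displayed path has pairwise compatible support at every time. It therefore lies in $\M$, and it attains the bound.
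\end{proof}

From now on $s$ denotes the minimizer. The constraints are linear, so there are Lagrange multipliers $\pi_{ef}\ge0$, $(e,f)\in I$, with
\begin{equation}\label{eq:kkt}
\pi_{ef}(s_f-s_e)=0,\qquad
\pi_e:=\sum_f\pi_{ef}=\frac{x_e^2}{s_e^2},\qquad
\pi_f:=\sum_e\pi_{ef}=\frac{y_f^2}{(1-s_f)^2}.
\end{equation}
We choose the multipliers of least Euclidean norm. By the Tarski--Seidenberg theorem, they are semialgebraic functions of $(x,y)$. For any feasible point, written as $(\tau,\sigma)\in(0,1)^A\times(0,1)^B$, we have the identities
\begin{equation}\label{eq:taylor}
\frac{x_e^2}{\tau_e}=\frac{x_e^2}{s_e}-\pi_e(\tau_e-s_e)+r_e,\qquad
\frac{y_f^2}{1-\sigma_f}=\frac{y_f^2}{1-s_f}+\pi_f(\sigma_f-s_f)+r_f,
\end{equation}
where $r_e=\pi_e(\tau_e-s_e)^2/\tau_e$ and $r_f=\pi_f(\sigma_f-s_f)^2/(1-\sigma_f)$. Summing them gives
\begin{equation}\label{eq:excess}
\En(\tau,\sigma)-\En^*=\sum_{I}\pi_{ef}(\sigma_f-\tau_e)+\sum_Ar_e+\sum_Br_f,
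\end{equation}
in which every term is nonnegative.

\begin{lemma}\label{lem:normal}
Let $P\subset S_G$ be compact and $R>0$. There is $\epsilon\in(0,\frac12]$ such that, for $x=p\in P$ and $y\in\M_R$, we have $s_e\ge2\epsilon$ for all $e\in A$. Moreover, for all $u\in\N_G$,
\[
|u|^2\le d^2((p,u),y)-d^2(p,y)+2\ip u{y^\perp}\le|u|^2/\epsilon .
\]
\end{lemma}

\begin{proof}
The first assertion follows from $p_e^2/s_e\le d^2(p,y)$. For the lower bound, split a path from $(p,u)$ to $y$ into its coordinates in $E_G$ and the rest. This gives
\[
d^2((p,u),y)\ge d^2(u,y^\perp)+d^2(p,y-y^\perp),
\]
and the last term is $d^2(p,y)-|y^\perp|^2$ by Lemma~\ref{lem:distance}.

For the upper bound, the geodesic from $p$ to $y$ stays in $S_G\times\N_G$ on $[0,\epsilon]$, with normal component $ry^\perp$ at time $r$. Replace this component by the geodesic from $u$ to $\epsilon y^\perp$. The energy changes by $|u|^2/\epsilon-2\ip u{y^\perp}$.
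\end{proof}

\subsection{Estimates for the Heat Kernel}\label{app:heat}

After subdivision into unit cubes, $\M$ is a dimensionally homogeneous, locally chainable Euclidean complex of bounded geometry. Such a complex satisfies volume doubling and the Poincar\'e inequality uniformly at small scales \citep{ef,ps}. By dilation, they hold on $\M$ at all scales, and balls of radius $r$ have volume comparable to $r^m$. By \citet{sturm95,sturm96}, the heat kernel has total mass one, is locally H\"older continuous, and satisfies
\begin{equation}\label{eq:sturm}
c\,t^{-m/2}e^{-Cd^2/t}\le K(t,x,y)\le Ct^{-m/2}(1+d^2/t)^Ce^{-d^2/2t},\qquad d=d(x,y).
\end{equation}
Inside a maximal orthant, $K$ solves the Euclidean heat equation.

The Dirichlet form on $S_G\times\N_G$ is a product form. This gives the \emph{product property}: until Brownian motion leaves $S_G\times\N_G$, its coordinates in $G$ are independent one-dimensional Brownian motions, and its normal component is an independent Brownian motion on $\N_G$.

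We need a lower bound with the sharp exponent.

\begin{lemma}\label{lem:bounds}
For all $t>0$ and $x,y\in\M$, with $d=d(x,y)$,
\[
\big|\cost^t(x,y)-d^2-mt\log t\big|\le Ct\log(2+d^2/t).
\]
\end{lemma}

\begin{proof}
By scaling and \eqref{eq:sturm}, it suffices to prove $K(1,x,y)\ge d^{-C}e^{-d^2/2}$ for large $d$. Let $x_0,\dots,x_N$, with $N\le2m+1$, be the vertices of the geodesic. Let $G_j$ be a facet whose closed orthant contains $x_{j-1}$ and $x_j$. With $\eta=1/d$, define the cubes
\[
Q_j^-=x_{j-1}+[\eta,2\eta]^{G_j},\qquad Q_j^+=x_j+[\eta,2\eta]^{G_j}.
\]
Put $l_j=|x_j-x_{j-1}|+\sqrt m\,\eta$. Choose durations $b_j$ proportional to $l_j$ with sum $1-(N+1)\eta^2$.

In the Chapman--Kolmogorov formula, restrict the path to visit $x,Q_1^-,Q_1^+,\dots,Q_N^-,Q_N^+,y$ in this order. Allow time $b_j$ from $Q_j^-$ to $Q_j^+$, and time $\eta^2$ for each of the other $N+1$ steps. The latter steps have length $O(\eta)$, so their kernels are at least $c\eta^{-m}$ by \eqref{eq:sturm}. For $z\in Q_j^-$ and $z'\in Q_j^+$, killing at the boundary of the orthant gives
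\[
K(b_j,z,z')\ge\prod_{e\in G_j}g_{b_j}(z_e,z'_e)\ge c\eta^{2m}e^{-l_j^2/2b_j}.
\]
Each cube has volume $\eta^m$, and $\sum l_j^2/b_j=(d+O(\eta))^2/(1-O(\eta^2))=d^2+O(1)$. The bound follows.
\end{proof}

Let $l=\dim\N_G\ge2$. The unit sphere of $\N_G$ is a finite spherical complex, connected through its faces of codimension one. Let $\varphi_0=1,\varphi_1,\dots$ be the eigenfunctions of its Laplacian, orthonormal for normalized volume. Write the eigenvalues as $\alpha_j(\alpha_j+l-2)$, with $0=\alpha_0<\alpha_1\le\cdots$. Separation of variables \citep{cheeger} gives \eqref{eq:cone}, with
\begin{equation}\label{eq:series}
\Phi(w,v)=\Gamma(l/2)\Big(\frac2\rho\Big)^{l/2-1}\sum_{j\ge0}I_{\alpha_j+l/2-1}(\rho)\,\varphi_j\Big(\frac w{|w|}\Big)\varphi_j\Big(\frac v{|v|}\Big),\qquad\rho=|w||v|,
\end{equation}
where $I_\nu$ is the modified Bessel function. The Sobolev inequality on the simplices bounds $j$ and $\|\varphi_j\|_\infty$ by powers of $2+\alpha_j$, so the series converges locally uniformly. The $\varphi_j$ are continuous because their homogeneous extensions are harmonic. For $l=1$, the same formula holds with $\alpha_j=1$ on the mean zero functions of the finite set of legs.

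\begin{lemma}\label{lem:phi}
Let $G$ not be a facet, and put $\alpha=\alpha_1$ and $\rho=|w||v|$.
\begin{enumerate}
\item $\Phi(w,v)\le C(1+\rho)^Ce^{\ip wv}$.
\item We have $0<\alpha\le1$. There are $\beta\in(\alpha,2]$ and functions $\phi_j$ as in Proposition~\ref{prop:balance} with
\[
\Big|\Phi(w,v)-1-\sum_{j\le J}\phi_j(w)\phi_j(v)\Big|\le C\rho^\beta e^{2\rho}.
\]
\item For $w$ in a compact subset of an open maximal orthant and $j\ge1$, we have $|\nabla_w^j\log\Phi|\le C_j(1+|v|)^j$. These derivatives are locally H\"older continuous in $v$, uniformly in such $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Rescale so that $|w|=|v|=\sqrt\rho$, and apply \eqref{eq:sturm} to $K_G(1,w,v)$.

(ii) To bound $\alpha$ we may assume $l\ge2$. Take a facet of the link and an axis $e$ in it. Removing $e$ leaves a face that lies in a second facet, with a new axis $f$. The axes $e$ and $f$ are incompatible, since otherwise there would be a larger face. Let $n_e$ and $n_f$ count the facets of the link containing them.

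The function $u_e/n_e-u_f/n_f$ has mean zero on the unit sphere, and its two terms are supported in different facets. On a facet containing $e$, the averages of $u_e^2$ and of its squared spherical gradient $1-u_e^2$ are $1/l$ and $(l-1)/l$. The Rayleigh quotient is therefore $l-1$, so $\alpha\le1$.

Let the $\phi_j$ be the homogeneous extensions of the $\varphi_j$ with $\alpha_j=\alpha$, multiplied by $\{2^{-\alpha}\Gamma(l/2)/\Gamma(\alpha+l/2)\}^{1/2}$. Let $\beta$ be the minimum of $2$ and the next larger exponent. The estimate follows from the power series of $I_\nu$ when $\rho\le1$, and from (i) when $\rho\ge1$.

(iii) By \eqref{eq:series}, $\Phi(\cdot,v)$ is a positive solution of $\Delta\Phi=|v|^2\Phi$. Harnack's inequality and interior estimates on balls of radius $c/(1+|v|)$ give $|\nabla_w^j\Phi|\le C_j(1+|v|)^j\Phi$, which proves the bound. For bounded $v$ and $v'$, the difference $\Phi(\cdot,v)-\Phi(\cdot,v')$ is $O(d(v,v')^c)$ and has bounded derivatives of all orders. Interpolation gives the H\"older continuity.
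\end{proof}

\section{The Brownian Bridge as an Exponential Family}

Let $\mathbb Q_{x,y}$ be the bridge measure on paths $X:[0,t]\to\M$ from $x$ to $y$, with total mass $K(t,x,y)$. We use the following facts \citep{fpy}. At a stopping time $S$, on the event $S<t$, the measure has density $K(t-S,X(S),y)$ with respect to Brownian motion started at $x$. The path then continues as a bridge. Time reversal maps $\mathbb Q_{x,y}$ to $\mathbb Q_{y,x}$.

Fix $G$, $P$, $R$ and $\epsilon$ as in Lemma~\ref{lem:normal}. Let $x=(p,tw)$ with $p\in S_G$, and let $y$ be resolved. The objects $I,A,B,s,\pi$ refer to the pair $(p,y)$. Since $\supp y$ is a facet, $G\setminus A\subset\supp y$. We set $s_e=1$ for $e\in G\setminus A$.

For $e\in G$, let $t\tau_e$ be the first zero of $X_e$, with $\tau_e=\infty$ if there is none. For $f\in B$, let $t\sigma_f$ be the last zero of $X_f$. Then $(\tau_A,\sigma_B)$ is feasible. Define
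\[
T=\min\{\epsilon,\min_{e\in G}\tau_e\},\qquad Z=X(tT)^\perp/T .
\]

\begin{lemma}\label{lem:family}
The image of $\mathbb Q_{x,y}$ under $(\tau,\sigma,Z)$ is $e^\lambda\mathsf Q$, where the measure $\mathsf Q$ does not depend on $p$, $w$ or $y_B$, and
\[
e^\lambda=e^{-t|w|^2/2T}\,\Phi(w,Z)\prod_{\substack{e\in G\\\tau_e<\infty}}p_e\,e^{-p_e^2/2t\tau_e}\prod_{\substack{e\in G\\\tau_e=\infty}}g_t(p_e,y_e)\prod_{f\in B}y_f\,e^{-y_f^2/2t(1-\sigma_f)} .
\]
\end{lemma}

\begin{proof}
We change one parameter at a time and compute the likelihood ratio.

Consider first $p_e$. The statistic is a function of $\tau_e$ and the coordinates other than $X_e$. Apply the product property to the face $\{e\}$. On the event $\tau_e<\infty$ we have $\tau_e<1$. By the strong Markov property, the joint measure of $\tau_e$ and the other coordinates then depends on $p_e$ only through the factor $h_{t\tau_e}(p_e)$. On the event $\tau_e=\infty$, it depends on $p_e$ only through $g_t(p_e,y_e)$.

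For $y_f$ with $f\in B$, apply the same argument to the reversed path. This is possible because $f\notin G\cup E_G$ and $\sigma_f>0$.

For $w$, note that all $\tau_e$ and $\sigma_f$ are at least $T$. The statistic is thus a function of $T$ and the path after time $tT$. By the product property for $G$, its measure depends on $w$ only through $K_G(tT,tw,X(tT)^\perp)$. By \eqref{eq:cone}, this is $e^{-t|w|^2/2T}\Phi(w,Z)$ times a factor free of $w$.
\end{proof}

Write $\mathbf E$ and $\|\cdot\|_q$ for expectation and norms under the normalized bridge. Define the nonnegative variable
\[
Y=\En(\tau_A,\sigma_B)-\En^*+\sum_{e\in G\setminus A}\mathbf 1\{\tau_e<\infty\}\big(\tau_e^{-1}-1+y_e\big).
\]

\begin{lemma}\label{lem:concentration}
Fix $C_0>0$. The following hold for small $t$ and every $q\ge1$, uniformly over $p\in P$, resolved $y\in\M_R$ and $|w|\le C_0L$.
\begin{enumerate}
\item $\mathbf Ee^{cY/t}\le t^{-C}$, and hence $\|Y\|_q\le C_qtL$.
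\item If $\tau_e<\infty$, then $|\tau_e^{-1}-s_e^{-1}|\le C(\sqrt Y+Y)$. In particular $T^{-1}\le C(1+Y)$.
\item $\|Z\|_q\le C_q$, and the event $\mathcal G=\{T=\epsilon,\ d(Z,y^\perp)\le t^{1/3}\}$ has probability $1-O(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $d(x,p)=O(tL)$, Lemma~\ref{lem:bounds} gives $K(t,x,y)=t^{O(1)}e^{-d^2(p,y)/2t}$. Divide $p_A$ and $y_B$ by $\sqrt2$. By Lemma~\ref{lem:distance}, this decreases $d^2(p,y)$ by $\En^*/2$. Lemma~\ref{lem:family} expresses the ratio of the new and old kernels as
\[
2^{-|A\cup B|/2}\,\mathbf Ee^{\En(\tau_A,\sigma_B)/4t}=t^{O(1)}e^{\En^*/4t}.
\]
For $e\in G\setminus A$, replace $p_e$ by $p_e/2$ instead. This decreases $d^2(p,y)$ by $\frac34p_e^2-p_ey_e$. Keeping only the event $\tau_e<\infty$, we obtain
\[
\mathbf E\Big[\mathbf 1\{\tau_e<\infty\}\exp\Big(\frac{\frac34p_e^2(\tau_e^{-1}-1)+p_ey_e}{2t}\Big)\Big]\le t^{-C}.
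\]
H\"older's inequality combines these estimates.

(ii) For $e\in A$, we have $(\tau_e^{-1}-s_e^{-1})^2=r_e/(p_e^2\tau_e)\le Y(\En^*+Y)/p_e^4$ by \eqref{eq:excess}. For $e\notin A$, use the definition of $Y$.

(iii) Since $s_e\ge2\epsilon$, parts (i) and (ii) show that $T=\epsilon$ outside an event of probability $O(t)$. Let $\gamma$ be the geodesic from $x$ to $y$. The CAT(0) inequality gives
\[
\frac{d^2(x,z)}\epsilon+\frac{d^2(z,y)}{1-\epsilon}\ge d^2(x,y)+d^2(z,\gamma(\epsilon)).
\]
By Lemma~\ref{lem:bounds}, the density of $X(\epsilon t)$ is therefore at most $t^{-C}(1+|z|)^Ce^{-d^2(z,\gamma(\epsilon))/2t}$. The point $\gamma(\epsilon)$ is within $t|w|$ of the corresponding point on the geodesic from $p$, whose normal component is $\epsilon y^\perp$. This proves the assertion about $\mathcal G$.

Up to time $tT\le t/2$, the normalized bridge has density at most $e^{C/t}$ with respect to Brownian motion. For Brownian motion, the product property and \eqref{eq:sturm} bound the probability of $|X(tT)^\perp|>r$ by $Ce^{-cr^2/t}$ when $r\ge1$. Hence $X(tT)^\perp$ has bounded moments under the bridge. By (i) and (ii), so does $Z$.
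\end{proof}

\section{Proofs}

\subsection{Proofs of Section~\ref{sec:fixed}}\label{app:fixed}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
For all $s>0$ and $u\in\N_G$,
\begin{equation}\label{eq:l1}
\int\Big|K_G(s,u,z)-K_G(s,0,z)\Big(1+s^{-\alpha}\sum_j\phi_j(u)\phi_j(z)\Big)\Big|\dd z\le C(|u|/\sqrt s)^\beta .
\end{equation}
Indeed, by scaling we may take $s=1$. The estimate then follows from Lemma~\ref{lem:phi}(ii) when $|u|\le1$, and from $\alpha<\beta$ when $|u|\ge1$.

Let $S$ be the exit time of $X_G$ from $S_G$, truncated at $t/2$. The product property and the strong Markov property give
\begin{equation}\label{eq:exit}
K(t,(p,u),y)=\E_p\int_{\N_G}K_G(S,u,z)\,K\big(t-S,(X_G(S),z),y\big)\dd z .
\end{equation}
The last kernel is bounded, and all negative moments of $S$ are finite. Inserting \eqref{eq:l1}, we get
\[
K(t,(p,u),y)=K(t,p,y)+\sum_j\phi_j(u)b_j(p,y)+O(|u|^\beta),
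\]
where $b_j$ is the right side of \eqref{eq:exit} with $K_G(S,u,z)$ replaced by $S^{-\alpha}\phi_j(z)K_G(S,0,z)$. Taking logarithms gives \eqref{eq:expansion}, with $a_j=b_j/K(t,p,\cdot)$.

A nonzero combination of the $\phi_j$ has mean zero on the unit sphere, so it is positive in some direction. If some $\E[a_j(p,\Xi)]$ is nonzero, a small step in such a direction decreases $F^t_\mu$.
\end{proof}

Put $k=|G|$. Define
\[
\Theta_G(p,y)=\big(\nabla_p\log K(t,p,y),\,a_1(p,y)\big)\in\R^{k+1}
\]
if $G$ is not a facet. If $G$ is a facet, put $\Theta_G=\nabla_p\log K\in\R^m$.

\begin{lemma}\label{lem:rank}
The map $\Theta_G$ is smooth in $p$, with derivatives locally bounded in $(p,y)$. For resolved $y$, it is jointly smooth and is analytic in $y$. There is a facet $G'\supset G$ such that, for every $p\in S_G$, the differential $D_y\Theta_G(p,y)$ is surjective at some $y\in S_{G'}$, and hence at almost every such $y$.
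\end{lemma}

\begin{proof}
In \eqref{eq:exit}, the pair $(S,X_G(S))$ has density $h_s(p_e)\prod_{e'\ne e}g_s(p_{e'},z_{e'})$ on the event of exit through $X_e=0$. On the event $S=t/2$, it has density $\prod_eg_{t/2}(p_e,z_e)$. All $p$-derivatives of these densities are integrable against every power of $1/s$, locally uniformly in $p$. The functions $K(t-S,z,\cdot)$ come from uniformly bounded solutions of the heat equation, so they satisfy uniform analytic estimates inside each maximal orthant. This proves the regularity assertions.

Suppose that $G$ is not a facet. Choose a resolved $v_0\in\N_G$ with $\phi_1(v_0)\ne0$, and put $G'=G\cup\supp v_0$. Let $y=(N\mathbf 1+q,v)$, where $\mathbf 1=(1,\dots,1)\in\R^G$, the pair $(q,v)$ is bounded, and $N\to\infty$. Decompose at the exit time as in \eqref{eq:exit}, now with horizon $t$. The paths that do not exit contribute
\begin{equation}\label{eq:main}
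\prod_{e\in G}g_t(p_e,y_e)\,K_G(t,u,v).
\end{equation}

Consider the paths that exit at a time $s<t$ and at a point $z$ with $z_e=0$. Their contributions to $K$, $\nabla_pK$ and $b_1$ at $u=0$ are integrals over $(s,z)$. By \eqref{eq:sturm} and $d(z,y)\ge|z-y|$, the integrands are bounded by
\[
C\,[s(t-s)]^{-C}(N+|z|)^Ce^{-Q/2},\qquad Q=\frac{|p-z|^2}s+\frac{|z-y|^2}{t-s}.
\]
Minimizing in each coordinate gives $Q\ge(|y-p|^2+4p_ey_e)/t$. We also have $Q\ge p_e^2/s+y_e^2/(t-s)$ and $Q\ge|z-p|^2/t$. The factor $e^{-Q/2N^2}$ therefore suffices to bound the integral of the prefactor by $N^C$. The remaining factor is at most $Ce^{-|y-p|^2/2t-cN}$. So the exit contributions are $O(N^Ce^{-cN})$ times the value of \eqref{eq:main} at $u=0$. It follows that
\[
\Theta_G(p,y)-(N\mathbf 1/t,0)\longrightarrow\big((q-p)/t,\ t^{-\alpha}\phi_1(v)\big)
\]
locally uniformly in $(q,v)$.

With $v=rv_0$, the limit is a local diffeomorphism in $(q,r)$. By Brouwer's degree, $\Theta_G(p,S_{G'})$ has nonempty interior. Sard's theorem gives a point where the differential is surjective. If $G$ is a facet, take $G'=G$ and omit the normal component.
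\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Fix a face $G$ with $k=|G|<m$. Fix an assignment of the sample points $y_1,\dots,y_n$ to open maximal orthants, with $y_1,\dots,y_{k+1}\in S_{G'}$ after relabeling. By Proposition~\ref{prop:balance}, a mean $p\in S_G$ satisfies
\begin{equation}\label{eq:over}
\sum_{i=1}^n\Theta_G(p,y_i)=0 .
\end{equation}
Put $\Delta(p,y)=\det(D_y\Theta_G\,D_y\Theta_G^\top)$. Near a solution with $\Delta(p,y_i)\ne0$ for some $i$, equation \eqref{eq:over} defines a submanifold of codimension $k+1$ in the variables $(p,y_1,\dots,y_n)$.

Otherwise $\Delta(p,y_i)=0$ for $i=1,\dots,k+1$. On $S_{G'}$, the function $\Delta(p,\cdot)$ is analytic and not identically zero. Hence there are multi-indices $\beta_i$ with
\[
\partial_y^{\beta_i}\Delta(p,y_i)=0,\qquad\nabla_y\partial_y^{\beta_i}\Delta(p,y_i)\ne0 .
\]
For each choice of the $\beta_i$, these conditions again define a submanifold of codimension $k+1$.

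The solutions of \eqref{eq:over} thus lie in countably many manifolds of dimension $nm-1$. Their projections to the sample space are null. There are finitely many faces and assignments, so the first assertion follows. The second follows from binomial tail bounds and the Borel--Cantelli lemma.
\end{proof}

Let $\mathcal B(\M_R)$ be the separable Banach space of functions with integral zero that are $C^1$ on each closed maximal cube of $\M_R$ separately.

\begin{lemma}\label{lem:generic}
Let $\nu$ be a compactly supported distribution and $\kappa\in\R$. For $\chi$ in a residual subset of $\mathcal B(\M_R)$, the function
\[
\ell_\chi(x)=\kappa|x|^2+\int\log K(t,x,y)\,\big(\mathrm d\nu(y)+\chi(y)\dd y\big)
\]
has at most one global maximizer. If a maximizer exists, it is resolved and the Hessian there is nonsingular.
\end{lemma}

\begin{proof}
First, distinct points $x$ and $x'$ give distinct linear functionals of $\chi$. Otherwise $K(t,x,\cdot)/K(t,x',\cdot)$ would be constant on $\M_R$, and hence on $\M$ by analyticity. Lemma~\ref{lem:bounds} along the rays through $x$ and $x'$ would then give $\ip xx=\ip x{x'}=\ip{x'}{x'}$, that is, $x=x'$.

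For each integer $j\ge1$, the function $\chi\mapsto\max_{|x|\le j}\ell_\chi(x)$ is continuous and convex. By Mazur's theorem, it is G\^ateaux differentiable on a residual set \citep{phelps}. Each maximizer gives a subgradient, so the maximizer is unique on that set. Intersecting over $j$ proves the uniqueness assertion.

Now let $P$ be a compact subset of a stratum $S_G$. A maximizer $p\in P$ is a zero of
\[
\Sigma(p,\chi)=\int\Theta_G(p,y)\big(\mathrm d\nu(y)+\chi(y)\dd y\big)+(2\kappa p,0),
\]
where the last component is omitted for a facet. This follows as in Proposition~\ref{prop:balance}, because $|u|^2=o(|u|^\alpha)$.

By Lemma~\ref{lem:rank}, no nontrivial combination of the components of $\Theta_G(p,\cdot)$ is constant on $\M_R$. So $\Sigma(p,\cdot)$ is a surjective affine map. By compactness, there is a finite dimensional subspace of $\mathcal B(\M_R)$ on each translate of which it is surjective for all $p$ near $P$. By the parametric transversality theorem, zero is a regular value of $\Sigma(\cdot,\chi)|_P$ for a dense set of $\chi$. This set is also open.

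If $G$ is not a facet, the target has dimension $k+1$, so regularity means that there are no zeros in $P$. If $G$ is a facet, it means that all critical points in $P$ are nondegenerate. Countably many such sets $P$ cover $\M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Compactly supported distributions are dense in $\mathcal P_2$. Mix such a distribution with a small multiple of the uniform distribution on $\M_1$. Then add $\chi\dd y$, with $\chi$ small and chosen by Lemma~\ref{lem:generic} for $\kappa=0$. The result is a distribution with a unique resolved mean and $H>0$. It dominates a multiple of Lebesgue measure on $\M_1$, so $V>0$ by Lemma~\ref{lem:rank}. This proves density.

Apply \eqref{eq:cone} and Lemma~\ref{lem:phi}(iii) with $G=\emptyset$. Near a resolved point they give $|\nabla_x^j\cost^t(x,y)|\le C(1+|y|)^j$ for $j=1,2$. Let $\mu$ have the stated properties, and let $\nu\to\mu$ in $\mathcal P_2$. By Lemma~\ref{lem:bounds}, $F^t_\nu\to F^t_\mu$ locally uniformly and the minimizers stay bounded, so they converge to $x^t_\star$. Near $x^t_\star$, the convergence holds in $C^2$, and the covariances of the gradients also converge uniformly. This proves openness.

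Finally, $\mu_n\to\mu$ in $\mathcal P_2$ almost surely. Expanding $0=\nabla F^t_{\mu_n}(x^t_n)$ around $x^t_\star$ gives
\[
\sqrt n(x^t_n-x^t_\star)=-(H+o(1))^{-1}\sqrt n\,\nabla F^t_{\mu_n}(x^t_\star),
\]
and the classical CLT applies.
\end{proof}

\subsection{Proofs of Section~\ref{sec:varadhan}}

\begin{proof}[Proof of Theorem~\ref{thm:varadhan}]
By continuity we may assume that $y$ is resolved. Put
\[
\mathcal R=\frac{K(t,(p,tw),y)}{K(t,p,y)},\qquad W=e^{-t|w|^2/2T}\Phi(w,Z).
\]
By Lemma~\ref{lem:family}, $\mathcal R$ is the expectation of $W$ for the bridge from $p$, and $1/\mathcal R$ is the expectation of $1/W$ for the bridge from $(p,tw)$. The event $\mathcal G$ has probability $1-O(t)$ for both bridges. Since $W>0$,
\[
(1-O(t))\inf_{\mathcal G}W\le\mathcal R\le(1+O(t))\sup_{\mathcal G}W .
\]
The theorem follows because $\Phi$ is positive and locally H\"older continuous.
\end{proof}

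The last display holds for $|w|\le C_0L$. In that range, $\ip wZ\le\ip w{y^\perp}+O(Lt^{1/3})$ on $\mathcal G$. Lemma~\ref{lem:phi}(i) therefore gives, for small $t$,
\begin{equation}\label{eq:tight}
\log\mathcal R\le\ip w{y^\perp}+C\log(2+|w|)\qquad(p\in P,\ y\in\M_R,\ |w|\le C_0L).
\end{equation}

\subsection{Proofs of Section~\ref{sec:uniform}}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
\emph{Openness.} Suppose that $\mu$ satisfies (R1). The unit sphere of $\N_G$ is compact, so all distributions $\nu$ on $\M_R$ that are weakly close to $\mu$ satisfy
\begin{equation}\label{eq:strict}
\int\ip w{y^\perp}\dd\nu(y)\le-c|w|\qquad(w\in\N_G).
\end{equation}
The Fr\'echet mean of such a $\nu$ is close to $p_\star$, so it has the form $(p,u)$. Lemma~\ref{lem:normal} and \eqref{eq:strict} force $u=0$. Thus $G$ and (R1) are stable.

By Lemma~\ref{lem:phi}(i), $\Lambda_\nu(w)\le C\log(2+|w|)-c|w|$, so maximizers of $\Lambda_\nu$ exist and stay bounded. As $\nu\to\mu$, the functions $\Lambda_\nu$ converge locally uniformly, and in $C^2$ near resolved points. Hence (R2) and (R3) are stable as well.

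\emph{Density.} In a given nonempty open subset of $\mathcal D_R$, choose $\mu$ whose Fr\'echet mean has a support $G$ of the largest possible size. By continuity and maximality, the means of all nearby $\nu$ also have support $G$. By Lemma~\ref{lem:normal}, $\int\ip w{y^\perp}\dd\nu\le0$ for all these $\nu$ and all $w$. For $w\ne0$, the function $y\mapsto\ip w{y^\perp}$ is positive on a nonempty open subset of $\M_R$. Mixing $\mu$ with a density supported there shows that the inequality for $\mu$ is strict. So (R1) holds.

Next mix in a little of the uniform distribution on $\M_R$, so that the density is bounded below. If $G$ is a facet, we are done. Otherwise add $R^{-|G|}\chi(y^\perp)$ to the density on $\M_R\cap(S_G\times\N_G)$, where $\chi\in\mathcal B((\N_G)_R)$ is small. This adds $\chi(v)\dd v$ to the law of $\Xi^\perp$ and preserves (R1). By \eqref{eq:cone},
\[
\log\Phi(w,v)=\tfrac12|w|^2+\log K_G(1,w,v)+\text{terms free of }w .
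\]
Lemma~\ref{lem:generic}, applied on $\N_G$ with $t=1$ and $\kappa=\frac12$, gives arbitrarily small $\chi$ for which (R2) holds. Condition (R3) holds because the density is positive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hessian}]
We use Lemma~\ref{lem:family} with parameters $(p,w,y_B)$, and put $\psi=(t\nabla_p\lambda,\nabla_w\lambda)$. For fixed $t$, every parameter derivative of $\lambda$ is locally bounded by a polynomial in $Y$ and $|Z|$. By Lemma~\ref{lem:concentration}, all derivatives of $e^\lambda$ are locally bounded in $L^1(\mathsf Q)$. The Sobolev inequality in the parameters then gives integrable local envelopes, so we may differentiate under the integral. For any first order derivative $\mathcal V$ in the parameters, we obtain
\begin{equation}\label{eq:louis}
\Psi^t_\theta(y)=\mathbf E\psi,\qquad
\mathcal V\Psi^t_\theta(y)=\mathbf E[\mathcal V\psi]+\Cov(\psi,\mathcal V\lambda).
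\end{equation}
All estimates below are uniform over $\theta\in U$ and resolved $y\in\M_R$.

\emph{Step 1: gradients.} For $e\in G$,
\begin{equation}\label{eq:scores}
(\psi_e,\partial_{p_e}\psi_e)=
\begin{cases}
\big(t/p_e-p_e/\tau_e,\ -t/p_e^2-1/\tau_e\big),&\tau_e<\infty,\\
\big(y_e-p_e+O(t),\ -1+O(t)\big),&\tau_e=\infty.
\end{cases}
\end{equation}
The second line holds because the first two $p_e$-derivatives of $\log(1-e^{-2p_ey_e/t})$ are $O(p_e^{-1})$ and $O(p_e^{-2})$, uniformly in $y_e/t$.

The minimizer in Lemma~\ref{lem:distance} is unique. By the envelope theorem, $-\frac12\partial_{p_e}d^2(p,y)$ equals $-p_e/s_e$ for $e\in A$ and $y_e-p_e$ for $e\in G\setminus A$. In the latter case, \eqref{eq:scores} and the definition of $Y$ give
\begin{equation}\label{eq:common}
\psi_e=y_e-p_e+O(t+Y).
\end{equation}
The normal part of $\psi$ is $\nabla_w\log\Phi(w,Z)-tw/T$. On $\mathcal G$, use the H\"older continuity in Lemma~\ref{lem:phi}(iii). Off $\mathcal G$, use the polynomial bound in that lemma and the Cauchy--Schwarz inequality. Together with Lemma~\ref{lem:concentration}, these estimates give
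\begin{equation}\label{eq:l2}
\|\psi-\Psi^0_\theta(y)\|_2+\|D_w\psi-D_w\Psi^0_\theta(y)\|_2\le Ct^c .
\end{equation}
This proves (i). By \eqref{eq:louis}, it also gives $D_w\Psi^t_\theta=D_w\Psi^0_\theta+O(t^c)$.

\emph{Step 2: an approximate symmetry.} For $e\in G$, define
\[
\mathcal V_e=p_e\partial_{p_e}+\sum_{f:(e,f)\in I}\omega_{ef}\,y_f\partial_{y_f},\qquad
\omega_{ef}=\frac{\pi_{ef}}{\pi_f}\in[0,1].
\]
If $e\in A$, then \eqref{eq:kkt} and \eqref{eq:taylor} show that, up to nonrandom terms,
\[
-t\mathcal V_e\lambda
=\frac{p_e^2}{\tau_e}+\sum_f\omega_{ef}\frac{y_f^2}{1-\sigma_f}
=\sum_f\pi_{ef}(\sigma_f-\tau_e)+r_e+\sum_f\omega_{ef}r_f .
\]
The right side lies in $[0,Y]$ by \eqref{eq:excess}. If $e\notin A$, then $t\mathcal V_e\lambda=p_e\psi_e$ and \eqref{eq:common} applies. In both cases $\mathcal V_e\lambda$ has standard deviation $O(L)$. By \eqref{eq:l2}, $\Cov(\psi,\mathcal V_e\lambda)=O(t^cL)$.

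The vector $\psi$ has no explicit dependence on $y_B$, and only its component $\psi_e$ depends on $p_e$. Let $\mathbf 1_e$ be the corresponding coordinate vector in $\R^m$. By \eqref{eq:louis}, \eqref{eq:scores} and Lemma~\ref{lem:concentration}(ii), after decreasing $c$,
\begin{equation}\label{eq:transport}
p_e\partial_{p_e}\Psi^t_\theta=-\sum_f\omega_{ef}\,y_f\partial_{y_f}\Psi^t_\theta-\frac{p_e}{s_e}\mathbf 1_e+O(t^c).
\end{equation}
The coefficients here do not depend on $t$.

\emph{Step 3: integration by parts.} Let $\varrho$ be the density of $\mu$, and work on one maximal cube. Consider the bounded semialgebraic function $\omega_{ef}$ as a function of $y_f$. Its domain splits into finitely many points and intervals of monotonicity, and their number is bounded uniformly in the other variables \citep{vdd}. Hence $y_f\mapsto\omega_{ef}y_f\varrho(y)$ is uniformly bounded and has uniformly bounded variation.

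For $0<t'<t$, put $\delta=\Psi^t_\theta-\Psi^{t'}_\theta$. This is a smooth function of $y$, and it is $O(t^c)$ by (i). For fixed $t$ and $t'$, the function $y_f\partial_{y_f}\delta$ is bounded by \eqref{eq:louis}, since $|ty_f\partial_{y_f}\lambda|\le t+\En^*+Y$. Integrating by parts in $y_f$, with boundary terms, gives
\[
\Big|\int\omega_{ef}\,y_f\,\partial_{y_f}\delta\;\varrho\dd y\Big|\le C\sup|\delta|\le Ct^c .
\]
Subtract the identities \eqref{eq:transport} for $t$ and $t'$, integrate, and sum over the cubes. This gives $|\partial_{p_e}M^t-\partial_{p_e}M^{t'}|\le Ct^c$ on $U$. Together with Step 1, the maps $M^t$ are Cauchy in $C^1(U)$ at this rate. Their limit is $M^0$ by (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uclt}]
\emph{Step 1: localization.} Let $t_j\to0$, and let $\nu_j\to\mu$ weakly on $\M_R$. We claim that any rescaled $t_j$-means of $\nu_j$ are defined for large $j$ and converge to $\theta^0_\star$. When $t_j=0$, this follows from the openness part of the proof of Proposition~\ref{prop:regular}. So let $t_j>0$.

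By Lemma~\ref{lem:bounds}, the means converge to $p_\star$. They therefore have the form $(p_j,t_jw_j)$ with $p_j\to p_\star$. Comparing with $p_j$ and using Lemmas~\ref{lem:normal} and~\ref{lem:bounds} and \eqref{eq:strict}, we get
\[
0\ge F^{t_j}_{\nu_j}(p_j,t_jw_j)-F^{t_j}_{\nu_j}(p_j)\ge2ct_j|w_j|-Ct_j\log(1/t_j).
\]
Thus $|w_j|\le C_0\log(1/t_j)$, and \eqref{eq:tight} applies. The same comparison now gives $c|w_j|\le C\log(2+|w_j|)$, so $(w_j)$ is bounded. Finally, compare with $(p_j,t_jw_\star)$. By Theorem~\ref{thm:varadhan}, every limit point of $(w_j)$ maximizes $\Lambda_\mu$. Condition (R2) proves the claim.

\emph{Step 2: the population means.} The matrix $J^0$ is block diagonal. Its first block is at most $-\mathrm{Id}$, because $F^0_\mu$ is $2$-convex along geodesics in a CAT(0) space. Its second block is nonsingular by (R2). By Proposition~\ref{prop:hessian}, $DM^t(\theta)$ is jointly continuous up to $t=0$. We can thus choose a ball $U$ centered at $\theta^0_\star$ and $t_0>0$ such that $\|(J^0)^{-1}DM^t(\theta)-\mathrm{Id}\|\le\frac12$ on $[0,t_0]\times U$. Then
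\begin{equation}\label{eq:inverse}
|\theta-\theta'|\le C|M^t(\theta)-M^t(\theta')|\qquad(\theta,\theta'\in U,\ 0\le t\le t_0).
\end{equation}

By Step 1, after decreasing $t_0$, there is a weak neighborhood of $\mu$ in which all rescaled $t$-means with $t\le t_0$ lie in the interior of $U$. For $\nu$ in this neighborhood, they solve $\int\Psi^t_\theta\dd\nu=0$. Taking $\nu=\mu$ and using \eqref{eq:inverse} proves (i) and the continuity of $t\mapsto\theta^t_\star$. Since $\mu_n\to\mu$ weakly almost surely, (ii) follows.

\emph{Step 3: the empirical process.} For $\theta\in U$, the point $x=(p,tw)$ is at distance at least $2ct$ from the boundary of its orthant. If $|x'-x|\le ct$ and $|t'-t|\le t^2$, then $K(t',x',y)\le t^{-C}K(t,x,y)$ by Lemma~\ref{lem:bounds}. Interior estimates for the heat equation therefore give
\[
|D_{t,\theta}\Psi^t_\theta(y)|\le t^{-C_1}
\]
for some $C_1>0$.

Let $h=|t-t'|+|\theta-\theta'|$ be small, and put $\eta=h^{1/(2C_1)}$. Replacing $t$ and $t'$ by $\max(t,\eta)$ and $\max(t',\eta)$ changes the scores by $O(\eta^c)$, by Proposition~\ref{prop:hessian}(i). Hence
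\[
|\Psi^t_\theta(y)-\Psi^{t'}_{\theta'}(y)|\le C\eta^c+h^{1/2}
\]
for all resolved $y\in\M_R$. The class $\{\Psi^t_\theta\}$ is thus bounded and H\"older, in the supremum norm, in a compact finite dimensional parameter. Its bracketing numbers grow polynomially, so it is Donsker \citep[Section~2.5]{vw}.

\emph{Step 4: linearization.} Let $\mathbb G_n=\sqrt n(\mu_n-\mu)$. With probability tending to one,
\[
\sqrt n\big(M^t(\theta^t_n)-M^t(\theta^t_\star)\big)=-\mathbb G_n\Psi^t_{\theta^t_n}\qquad\text{for all }t\in[0,t_0].
\]
By \eqref{eq:inverse}, $\sup_t|\theta^t_n-\theta^t_\star|=O_{\mathbb P}(n^{-1/2})$. Uniform continuity of $DM^t(\theta)$ and asymptotic equicontinuity of $\mathbb G_n$ now give
\[
\sup_{t\in[0,t_0]}\Big|\sqrt n(\theta^t_n-\theta^t_\star)+(J^t)^{-1}\mathbb G_n\Psi^t_{\theta^t_\star}\Big|=o_{\mathbb P}(1).
\]
This proves weak convergence with the stated covariance. The limit has continuous paths, because $t\mapsto\Psi^t_{\theta^t_\star}$ is continuous in $L^2(\mu)$ and $t\mapsto J^t$ is continuous.

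It remains to check the rank. For $y$ in the orthant of (R3),
\[
\Psi^0_{\theta^0_\star}(y)=\big(y_G-p_\star,\ w_\star+\nabla_w\log K_G(1,w_\star,y^\perp)\big).
\]
Apply Lemma~\ref{lem:rank} on $\N_G$ to the facet $\supp w_\star$. It shows that this map has a nonsingular differential almost everywhere in the orthant. By (R3) and absolute continuity, the law of $\Psi^0_{\theta^0_\star}(\Xi)$ is not carried by a hyperplane. So $Z^0_\mu$ has positive definite covariance. By continuity, the same holds for every $Z^t_\mu$ once $t_0$ is small enough.
\end{proof}

\end{document}
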